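\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ts}{\bm{\theta}^\star}
\newcommand{\hth}{\hat{\bm{\theta}}_t}

\title{A Short Regret Analysis for Conversational Generalized\\ Linear Bandits with Hybrid Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
HyConUCB learns a user's preferences from rewards on items and comparisons between key-terms. Zou, Zeng and Zuo proved a regret bound for it that reflects both sources of feedback. Their analysis localizes the estimate on the query subspace, chooses auxiliary parameters from future confidence sets, and solves a self-bounding inequality for the regret. We give a self-contained proof that needs none of these steps. One scalar inequality charges the curvature lost at the estimate to a Bregman divergence. Summed over all observations, it compares the algorithm's Hessian directly with a clipped information matrix at the true parameter. The resulting bound implies the original theorem term by term, and has one term fewer, smaller constants and no localization parameter.
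\end{abstract}

\section{Introduction}

A conversational bandit algorithm recommends items and, from time to time, asks the user about key-terms such as genres~\citep{zhang2020}. \citet{zou2026} study the case where items yield absolute rewards and key-terms yield pairwise comparisons, both following generalized linear models (GLMs) with a common parameter $\ts$. Their main result, \citep[Theorem~5.1]{zou2026}, bounds the regret of an algorithm called HyConUCB by a quantity that shrinks as conversational information accumulates.

The obstacle in proving such a bound is that the algorithm measures uncertainty with a Hessian $\bm H_t$ evaluated at the current estimate $\hth$. The weight of each past observation therefore changes from round to round, and a potential argument cannot be applied to $\bm H_t$ itself. The original proof lower-bounds every weight individually, using one mechanism for comparisons and another for rewards.

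We observe that individual lower bounds are unnecessary. The amount by which a weight falls below a fixed fraction of its true value is controlled by that observation's Bregman divergence, and these divergences sum to at most the squared likelihood radius. If no single observation is large relative to the information matrix, the total loss is only a fraction of that matrix. Table~\ref{tab:compare} shows what this replaces.

\begin{table}[t]
\centering
\small
\caption{Comparison of the two regret analyses. Numbers in the middle column refer to \citep{zou2026}.}
\label{tab:compare}
\begin{tabular}{@{}p{0.2\textwidth}p{0.44\textwidth}p{0.28\textwidth}@{}}
\toprule
Step & Original proof & This paper\\
\midrule
Query part of $\bm H_t$ & Midpoint convexity gap, localization to accuracy $\varepsilon$, then curvature transfer (Lemmas A.1, A.3, 5.2) & One summed scalar inequality (Lemma~\ref{lem:compare})\\[2pt]
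Arm part of $\bm H_t$ & Worst parameter in all future confidence sets, related to $\ts$ through a future ellipsoid & The same sum\\[2pt]
Optimal-arm curvature & Self-bounding inequality for the regret & A geometric mean\\[2pt]
Potential bound & Two Schur-complement inequalities and convexity in the eigenvalues & One derivative and Hadamard's inequality\\
\bottomrule
\end{tabular}
\end{table}

This paper makes three contributions.
\begin{itemize}
\item We prove \textbf{a single Hessian comparison} for both feedback types. It involves no parameters other than $\ts$ and $\hth$.
\item We give \textbf{a complete proof of the regret bound} of \citet{zou2026}, for the same algorithm under the same assumptions. The confidence sequence, the matrix concentration and the potential bound are all proved here from textbook inequalities.
\item We obtain \textbf{a sharper statement} at no extra cost (Theorem~\ref{thm:main}). The original bound is Corollary~\ref{cor:original}.
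\end{itemize}

\section{Related Work}

\noindent\textbf{Conversational Bandits.}
The model originates with \citet{zhang2020}, and \citet{yang2024} treated a dueling version with GLM feedback. \citet{zeng2026} used a shared parameter for rewards and comparisons in best-arm identification. The closest work is \citet{zou2026}, whose proof is the only earlier one we know of for the theorem studied here. We keep their argument for the coverage of the query rule. The potential bound in Lemma~\ref{lem:potential} is also theirs, as is the plan of telescoping log-determinants against a trace bound; we only shorten its proof.

\noindent\textbf{Generalized Linear Bandits.}
The confidence sequence and its ellipsoidal form are due to \citet{lee2024}, who adapt a volume argument of \citet{blum1999}. We derive it by likelihood mixing, in the manner of \citet{kirschner2025} and \citet{clerico2025}. Lemma~\ref{lem:scalar}(a) is known; see \citep[Lemma~8]{abeille2021} and \citep[Lemma~D.1]{lee2024}. Of the devices we avoid, future confidence sets come from \citep{lee2024}, and the self-bounding step appears in \citep{abeille2021}. Another common way to control curvature is to localize the estimate by a warm-up, as in \citep{perneczky2026}.

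\noindent\textbf{Change of Variance, Clipping and Concentration.}
Lemma~\ref{lem:scalar}(b) is a self-concordant analogue of the change-of-variance inequalities that \citet{wang2024} prove for bounded distributions. Shrinking a feature according to its uncertainty, so that errors of bounded total size do little harm, is the idea behind the corruption-robust algorithm of \citet{he2022} and its GLM extension by \citet{kim2026}. We use it only in the analysis, with divergences in the role of corruptions. Our matrix concentration step follows the method of \citet{ahlswede2002}; see \citet{tropp2011} for general martingale versions.

\section{Problem Formulation}

We work in the setting of \citet{zou2026} and keep most of their notation.

\subsection{Generalized Linear Model}

The index $j\in\{\mathrm c,\mathrm d\}$ marks rewards and comparisons, respectively. An observation of type $j$ with natural parameter $u$ has density
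\[
p_j(y\mid u)=\exp\{(yu-m_j(u))/a_j+c_j(y)\},
\]
where $a_j>0$ and $m_j\in C^3$. Put $\mu_j=m_j'$ and $\nu_j=\dot\mu_j/a_j$. The assumptions are $0<\dot\mu_j\le R_{\dot\mu}$ and $|\ddot\mu_j|\le R_s\dot\mu_j$. The second says that $\log\nu_j$ is $R_s$-Lipschitz, so
\begin{equation}\label{eq:sc}
\nu_j(u)\le e^{R_s|u-v|}\nu_j(v)\qquad\text{for all }u,v.
\end{equation}

\subsection{Conversational Generalized Linear Bandits with Hybrid Feedback}

The unknown parameter $\ts$ lies in $\Theta=\{\bm\theta\in\mathbb R^d:\|\bm\theta\|_2\le S\}$. Differences of key-term features form a finite query pool $\mathcal Q$ of vectors of norm at most $2$. Its span $U$ has dimension $r\ge1$ and orthogonal projection $\bm P_U$. A fixed integer schedule $0=b(0)\le b(1)\le\cdots$ allots $q_t=b(t)-b(t-1)$ queries to round $t$.

In round $t$ the learner first asks queries $\tilde{\bm d}_{t,1},\dots,\tilde{\bm d}_{t,q_t}\in\mathcal Q$, and the answer to each is drawn from $p_{\mathrm d}(\cdot\mid\tilde{\bm d}_{t,i}^\top\ts)$ given the past. It then plays an arm $\bm x_t$ from a finite set $\mathcal X_t$ in the unit ball, and the reward is drawn from $p_{\mathrm c}(\cdot\mid\bm x_t^\top\ts)$. We write $\mathcal F_t$ for the history after round $t$. With $u_t=\bm x_t^\top\ts$ and $u_t^\star=\max_{\bm x\in\mathcal X_t}\bm x^\top\ts$, the regret is
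\[
R(T)=\sum_{t=1}^T\Delta_t,\qquad \Delta_t=\mu_{\mathrm c}(u_t^\star)-\mu_{\mathrm c}(u_t).
\]

\section{Hybrid Conversational UCB Algorithm}

This section recalls the algorithm and states three lemmas, which are proved in Appendix~\ref{app:aux}.

\subsection{Confidence Sequences}

List the observations in time order as triples $(j_n,\bm z_n,y_n)$ of type, feature and response. When arm $t$ is chosen, the first $N_t=t-1+b(t)$ of them are available. Fix $\lambda>0$ and $\delta\in(0,1)$. Let $\hth$ minimize
\[
\mathcal L_t(\bm\theta)=\sum_{n\le N_t}\frac{m_{j_n}(\bm z_n^\top\bm\theta)-y_n\bm z_n^\top\bm\theta}{a_{j_n}}
\]
over $\Theta$, let $L_t$ be the Lipschitz constant of $\mathcal L_t$ on $\Theta$, and set
\begin{gather*}
\bm H_t=\lambda\bm I+\sum_{n\le N_t}\nu_{j_n}(\bm z_n^\top\hth)\,\bm z_n\bm z_n^\top,\\
\beta_t^2=\log\frac2\delta+\inf_{c\in(0,1]}\Big\{d\log\frac1c+2SL_tc\Big\},\qquad
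\gamma_t^2=2(1+2SR_s)(4\lambda S^2+\beta_t^2).
\end{gather*}

We measure estimation error by the Bregman divergences
\[
B_j(u,v)=\frac{m_j(u)-m_j(v)-\mu_j(v)(u-v)}{a_j}\ge0,\qquad
B_{t,n}=B_{j_n}(\bm z_n^\top\ts,\bm z_n^\top\hth).
\]
Part (b) of the next lemma is the inequality on which our analysis rests. It holds however far apart $u$ and $v$ are.

\begin{lemma}\label{lem:scalar}
For $j\in\{\mathrm c,\mathrm d\}$ and all $u,v$,
\[
\text{\rm(a)}\ \ \nu_j(v)(u-v)^2\le(2+R_s|u-v|)B_j(u,v),\qquad
\text{\rm(b)}\ \ \tfrac56\nu_j(u)\le2\nu_j(v)+R_s^2B_j(u,v).
\]
\end{lemma}

\begin{lemma}\label{lem:confidence}
With probability at least $1-\delta/2$, for all $t\le T$,
\[
\sum_{n\le N_t}B_{t,n}\le\beta_t^2\qquad\text{and}\qquad\|\ts-\hth\|_{\bm H_t}\le\gamma_t.
\]
\end{lemma}

\subsection{Algorithm Design}

For a distribution $p$ on $\mathcal Q$, let $J(p)$ be the least eigenvalue of $\sum_{\bm q}p(\bm q)\bm q\bm q^\top$ on $U$. Given $\xi\in(0,1)$, round $t$ of HyConUCB has two stages.
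\begin{enumerate}
\item For $i=1,\dots,q_t$, draw $\tilde{\bm d}_{t,i}$ from a distribution $p$ that maximizes
\begin{equation}\label{eq:query}
\sum_{\bm q\in\mathcal Q}p(\bm q)s_{t,i}(\bm q)+\xi\log J(p).
\end{equation}
The score $s_{t,i}(\bm q)$ is the squared norm of $\bm q$ in the inverse of the current Hessian, divided by its maximum over $\mathcal Q$. We use only that it lies in $[0,1]$.
\item Play an arm $\bm x_t$ that maximizes $\bm x^\top\hth+\gamma_t\|\bm x\|_{\bm H_t^{-1}}$ over $\mathcal X_t$.
\end{enumerate}

The Fisher information collected by the queries is
\[
\bm F_t=\sum_{s\le t}\sum_{i\le q_s}\nu_{\mathrm d}(\tilde{\bm d}_{s,i}^\top\ts)\,\tilde{\bm d}_{s,i}\tilde{\bm d}_{s,i}^\top.
\]
Its increments have norm at most $\Lambda=4q_{\max}R_{\dot\mu}/a_{\mathrm d}$, where $q_{\max}=\max\{1,q_1,\dots,q_T\}$.

\begin{lemma}\label{lem:information}
There is a constant $\sigma>0$ such that
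\begin{equation}\label{eq:sigma}
\mathbb E[\bm F_t-\bm F_{t-1}\mid\mathcal F_{t-1}]\succeq\sigma q_t\bm P_U\qquad\text{for all }t\le T.
\end{equation}
For any such $\sigma$, with probability at least $1-\delta/2$,
\[
\bm F_t\succeq\Big(\frac58\sigma b(t)-\Lambda\log\frac{2r}\delta\Big)\bm P_U\qquad\text{for all }t\le T.
\]
\end{lemma}

\section{Regret Analysis}

Fix any $\sigma>0$ satisfying Eq.~\eqref{eq:sigma}. As in \citep{zou2026}, let
\begin{gather*}
\kappa_\star=\frac{T}{\sum_{t\le T}\dot\mu_{\mathrm c}(u_t^\star)},\qquad
\bar v=\max_{t\le T,\,\bm x\in\mathcal X_t}\dot\mu_{\mathrm c}(\bm x^\top\ts),\qquad
R_{\mu,\star}=\max_{t\le T,\,\bm x\in\mathcal X_t}|\mu_{\mathrm c}(\bm x^\top\ts)|,\\
\bar\gamma_T=\max_{t\le T}\gamma_t,\qquad
G_T=\max\Big\{R_s\bar\gamma_T,\sqrt{R_{\dot\mu}/a_{\mathrm c}}\Big\}.
\end{gather*}
For $h>0$ and $\varepsilon\ge0$, put
\[
D_T^{\varepsilon}(h)=(d-r)\log\Big(1+\frac{Th}{2\lambda(d-r)}\Big)
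+r\sum_{t=1}^T\log\Big(1+\frac{h}{2\lambda r+(t-1)h+e^{-R_s\varepsilon}\sigma rb(t)/2}\Big),
\]
where the first term is zero if $r=d$. Finally, with $\bar\beta_T=\max_{t\le T}\beta_t$, let
\[
n_1=\frac1\sigma\max\Big\{8\Lambda\log\frac{2r}\delta,\ 16R_s^2\bar\beta_T^2\Big\},\qquad
t_1=|\{t\le T:b(t)<n_1\}|.
\]

\begin{theorem}\label{thm:main}
With probability at least $1-\delta$, for every $\kappa\ge\max_{t\le T}1/\dot\mu_{\mathrm c}(u_t)$, the regret of HyConUCB obeys
\begin{equation}\label{eq:main}
R(T)\le2R_{\mu,\star}t_1
+15\sqrt{a_{\mathrm c}}\,\bar\gamma_T\sqrt{D_T^0(\bar v/a_{\mathrm c})\,T/\kappa_\star}
+14R_{\mu,\star}a_{\mathrm c}\kappa G_T^2\,D_T^0\big(1/(a_{\mathrm c}\kappa)\big).
\end{equation}
\end{theorem}

\begin{proof}[Proof Sketch]
Let $\mathcal E$ be the event on which the conclusions of Lemmas~\ref{lem:confidence} and~\ref{lem:information} both hold, so $\mathbb P(\mathcal E)\ge1-\delta$. The rest of the argument is deterministic. In particular, it does not matter that $G_T$ and $t_1$ may depend on the whole trajectory.

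We replace $\bm H_t$ by an increasing sequence of matrices built from the true curvatures. Define $\bm V_t$ and the clipped arms $\bar{\bm x}_t$ recursively by
\begin{equation}\label{eq:V}
\bm V_t=2\lambda\bm I+\frac{\sigma b(t)}2\bm P_U+\sum_{s<t}\nu_{\mathrm c}(u_s)\,\bar{\bm x}_s\bar{\bm x}_s^\top,\qquad
\bar{\bm x}_t=\frac{\bm x_t}{\max\{1,\sqrt6\,G_T\|\bm x_t\|_{\bm V_t^{-1}}\}}.
\end{equation}
After round $t_1$, every query and every past clipped arm is small relative to $\bm V_t$. Summing Lemma~\ref{lem:scalar}(b) over the observations then gives $\frac56\bm V_t\preceq2\bm H_t+\frac12\bm V_t$, which is the following comparison.

\begin{lemma}\label{lem:compare}
On $\mathcal E$, we have $\bm V_t\preceq6\bm H_t$ whenever $t_1<t\le T$.
\end{lemma}

Optimism now bounds $\Delta_t$ in terms of $\|\bar{\bm x}_t\|_{\bm V_t^{-1}}$. These widths are summed by the potential bound of \citep[Theorem~5.3]{zou2026}, which we reprove in the following form.

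\begin{lemma}\label{lem:potential}
Let $\bm g_1,\dots,\bm g_T$ be vectors with $\|\bm g_t\|_2^2\le h$, and let $\bm A_t\succeq2\lambda\bm I+\frac{\sigma b(t)}2\bm P_U+\sum_{s<t}\bm g_s\bm g_s^\top$. Then
\[
\sum_{t=1}^T\log\big(1+\|\bm g_t\|_{\bm A_t^{-1}}^2\big)\le D_T^0(h).
\]
\end{lemma}

Appendix~\ref{app:regret} proves the theorem and both lemmas in full.
\end{proof}

\noindent\textbf{Regret comparisons.}
The main theorem of \citet{zou2026} is an immediate consequence.

\begin{corollary}[{\citep[Theorem~5.1]{zou2026}}]\label{cor:original}
Let $\varepsilon>0$ and $\kappa=\max_{t\le T,\,\bm x\in\mathcal X_t,\,\bm\theta\in\Theta}1/\dot\mu_{\mathrm c}(\bm x^\top\bm\theta)$. Let $t_0=|\{t\le T:b(t)<n_0\}|$, where
\[
n_0=\frac4\sigma\max\Big\{8q_{\max}\frac{R_{\dot\mu}}{a_{\mathrm d}}\log\frac{2rT}\delta,\
16(1+\bar\beta_T^2)\Big(\frac1\varepsilon+\frac{R_s}2\Big)^2\Big\}.
\]
Then, with probability at least $1-\delta$,
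\begin{align*}
R(T)\le{}&2R_{\mu,\star}t_0+8e^{3/2}\sqrt{a_{\mathrm c}}\,\bar\gamma_T\sqrt{D_T^\varepsilon(\bar v/a_{\mathrm c})\,T/\kappa_\star}\\
&+16e^3a_{\mathrm c}R_s\bar\gamma_T^2D_T^\varepsilon(\bar v/a_{\mathrm c})
+\frac{32R_{\mu,\star}a_{\mathrm c}\kappa G_T^2}{\log2}D_T^\varepsilon\big(1/(a_{\mathrm c}\kappa)\big).
\end{align*}
\end{corollary}

\begin{proof}
This $\kappa$ is admissible in Theorem~\ref{thm:main} because $\ts\in\Theta$. Comparing the two maxima entry by entry gives $n_1\le n_0$, so $t_1\le t_0$. Also $D_T^0\le D_T^\varepsilon$, $15<8e^{3/2}$ and $14<32/\log2$. The remaining term is nonnegative.
\end{proof}

Theorem~\ref{thm:main} also removes the trade-off in $\varepsilon$, since $t_1$ and $D_T^0$ are at most their counterparts for all $\varepsilon$ at once. Moreover, it needs a curvature bound only at $\ts$. For logistic rewards and unit-norm arms, the corollary has $\kappa\ge e^S$, whereas the theorem allows $\kappa=4e^{\|\ts\|_2}$.

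\section{Concluding Remarks}

The regret of HyConUCB can be bounded without showing that any single curvature is estimated accurately. It is enough that the curvature lost over all observations is paid for by the likelihood radius. The scalar inequality behind this uses only self-concordance, so it may also shorten the analysis of other algorithms that evaluate a Hessian at a maximum likelihood estimate.

\begin{thebibliography}{99}
\small
\bibitem[Zhang et~al.(2020)]{zhang2020}
X.~Zhang, H.~Xie, H.~Li, and J.~C.~S. Lui. Conversational contextual bandit: Algorithm and application. In \emph{The Web Conference}, 2020.

\bibitem[Zou et~al.(2026)]{zou2026}
Y.~Zou, Q.~Zeng, and J.~Zuo. Conversational generalized linear bandits with hybrid feedback. arXiv:2610.35262, 2026.

\bibitem[Yang et~al.(2024)]{yang2024}
S.~Yang, H.~Yuan, X.~Zhang, M.~Wang, H.~Zhang, and H.~Wang. Conversational dueling bandits in generalized linear models. In \emph{KDD}, 2024.

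\bibitem[Zeng et~al.(2026)]{zeng2026}
Q.~Zeng, X.~Wang, J.~Shen, X.~Liu, F.~Kong, and J.~Zuo. Best arm identification in generalized linear bandits via hybrid feedback. arXiv:2605.05745, 2026.

\bibitem[Lee et~al.(2024)]{lee2024}
J.~Lee, S.-Y. Yun, and K.-S. Jun. A unified confidence sequence for generalized linear models, with applications to bandits. In \emph{NeurIPS}, 2024.

\bibitem[Blum and Kalai(1999)]{blum1999}
A.~Blum and A.~Kalai. Universal portfolios with and without transaction costs. \emph{Machine Learning}, 35:193--205, 1999.

\bibitem[Kirschner et~al.(2025)]{kirschner2025}
J.~Kirschner, A.~Krause, M.~Meziu, and M.~Mutn\'y. Confidence estimation via sequential likelihood mixing. arXiv:2502.14689, 2025.

\bibitem[Clerico et~al.(2025)]{clerico2025}
E.~Clerico, H.~Flynn, W.~Kot{\l}owski, and G.~Neu. Confidence sequences for generalized linear models via regret analysis. arXiv:2504.16555, 2025.

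\bibitem[Abeille et~al.(2021)]{abeille2021}
M.~Abeille, L.~Faury, and C.~Calauz\`enes. Instance-wise minimax-optimal algorithms for logistic bandits. In \emph{AISTATS}, 2021.

\bibitem[Perneczky et~al.(2026)]{perneczky2026}
T.~Perneczky, M.~Abeille, and D.~Janz. Variance-sensitive Thompson sampling for generalised linear bandits, revisited. arXiv:2606.00431, 2026.

\bibitem[Wang et~al.(2024)]{wang2024}
K.~Wang, O.~Oertell, A.~Agarwal, N.~Kallus, and W.~Sun. More benefits of being distributional: Second-order bounds for reinforcement learning. arXiv:2402.07198, 2024.

\bibitem[He et~al.(2022)]{he2022}
J.~He, D.~Zhou, T.~Zhang, and Q.~Gu. Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. In \emph{NeurIPS}, 2022.

\bibitem[Kim et~al.(2026)]{kim2026}
S.~Kim, J.~Lee, and S.-Y. Yun. A jointly efficient and near-optimal algorithm for heteroskedastic generalized linear bandits with adversarial corruptions. arXiv:2602.10971, 2026.

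\bibitem[Ahlswede and Winter(2002)]{ahlswede2002}
R.~Ahlswede and A.~Winter. Strong converse for identification via quantum channels. \emph{IEEE Transactions on Information Theory}, 48(3):569--579, 2002.

\bibitem[Tropp(2011)]{tropp2011}
J.~A. Tropp. User-friendly tail bounds for matrix martingales. Technical report, Caltech, 2011.

\bibitem[Ville(1939)]{ville1939}
J.~Ville. \emph{\'Etude critique de la notion de collectif}. Gauthier-Villars, 1939.

\bibitem[Bhatia(1997)]{bhatia1997}
R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.
\end{thebibliography}

\appendix

\section{Auxiliary Results}\label{app:aux}

The appendices use three classical inequalities~\citep{ville1939,bhatia1997}.
\begin{itemize}
\item \emph{Ville:} a nonnegative supermartingale started at $1$ stays at most $1/\alpha$ at all times with probability at least $1-\alpha$.
\item \emph{Golden--Thompson:} $\tr e^{\bm A+\bm B}\le\tr(e^{\bm A}e^{\bm B})$ for symmetric $\bm A,\bm B$.
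\item \emph{Hadamard:} the determinant of a positive definite matrix is at most the product of its diagonal entries.
\end{itemize}

\subsection{Scalar Inequalities}

\begin{proof}[Proof of Lemma~\ref{lem:scalar}]
Drop the index $j$, and put $\ell=|u-v|$ and $x=R_s\ell$. If $x=0$, then $\nu$ is constant between $u$ and $v$ and both claims are immediate. Otherwise, let $\varphi(s)$ be the value of $\nu$ at distance $s$ from $u$ in the direction of $v$. Taylor's formula reads $B(u,v)=\int_0^\ell s\varphi(s)\,ds$.

(a) Eq.~\eqref{eq:sc} gives $\varphi(s)\ge\nu(v)e^{-R_s(\ell-s)}$, so
\[
B(u,v)\ge\nu(v)\ell^2\,\frac{e^{-x}-1+x}{x^2}\ge\frac{\nu(v)\ell^2}{2+x}.
\]
The last step is equivalent to $(2+x)e^{-x}\ge2-x$. This holds because the left side is convex on $[0,\infty)$ and the right side is its tangent at $0$.

(b) Eq.~\eqref{eq:sc} also gives $\varphi(s)\ge\nu(u)e^{-R_ss}$. Since $\nu(v)=\varphi(\ell)$,
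\[
\frac{2\nu(v)+R_s^2B(u,v)}{\nu(u)}\ge2e^{-x}+\int_0^xye^{-y}\,dy=1-(x-1)e^{-x}\ge1-e^{-2}>\frac56.\qedhere
\]
\end{proof}

\subsection{Confidence Sequence}

\begin{proof}[Proof of Lemma~\ref{lem:confidence}]
The likelihood ratio of $\bm\theta$ to $\ts$ on the first $n$ observations is a nonnegative martingale started at $1$. So is its average over a uniform $\bm\theta\in\Theta$. By Ville's inequality, with probability at least $1-\delta/2$,
\[
\frac1{\operatorname{vol}\Theta}\int_\Theta e^{\mathcal L_t(\ts)-\mathcal L_t(\bm\theta)}\,d\bm\theta\le\frac2\delta\qquad\text{for all }t\le T.
\]
For $c\in(0,1]$, the subset $(1-c)\hth+c\Theta$ of $\Theta$ has relative volume $c^d$, and on it $\mathcal L_t\le\mathcal L_t(\hth)+2SL_tc$. Restricting the integral to this subset and optimizing $c$ gives $\mathcal L_t(\ts)-\mathcal L_t(\hth)\le\beta_t^2$. Optimality of $\hth$ over $\Theta$ gives $\nabla\mathcal L_t(\hth)^\top(\ts-\hth)\ge0$. Hence
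\[
\sum_{n\le N_t}B_{t,n}=\mathcal L_t(\ts)-\mathcal L_t(\hth)-\nabla\mathcal L_t(\hth)^\top(\ts-\hth)\le\beta_t^2.
\]
As $|\bm z_n^\top(\ts-\hth)|\le4S$, Lemma~\ref{lem:scalar}(a) now yields $\|\ts-\hth\|_{\bm H_t}^2\le4\lambda S^2+(2+4SR_s)\beta_t^2\le\gamma_t^2$.
\end{proof}

\subsection{Information from the Queries}

\begin{proof}[Proof of Lemma~\ref{lem:information}]
For the existence of $\sigma$ we repeat the argument of \citep[Appendix~A.2]{zou2026}, and obtain the same value. Let $p$ maximize Eq.~\eqref{eq:query} and let $p^\circ$ maximize the concave function $J$. Both $J(p)$ and $J(p^\circ)$ are positive, because $\mathcal Q$ spans $U$. Moving from $p$ to $(1-\tau)p+\tau p^\circ$ changes the objective by at least
\[
-\tau+\xi\log\big(1+\tau(J(p^\circ)/J(p)-1)\big).
\]
This cannot be positive, so letting $\tau\downarrow0$ gives $J(p)\ge\frac\xi{1+\xi}J(p^\circ)$. Conditioning on the history before each query proves Eq.~\eqref{eq:sigma} with $\sigma=\frac\xi{1+\xi}J(p^\circ)\min_{\bm q\in\mathcal Q}\nu_{\mathrm d}(\bm q^\top\ts)$.

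Now take any $\sigma$ satisfying Eq.~\eqref{eq:sigma}, and view all matrices as operators on $U$. The increment $\bm X_t=(\bm F_t-\bm F_{t-1})/\Lambda$ has spectrum in $[0,1]$, so $e^{-\bm X_t}\preceq\bm I-(1-e^{-1})\bm X_t\preceq\bm I-\frac58\bm X_t$. By Golden--Thompson and Eq.~\eqref{eq:sigma},
\[
\mathbb E\big[\tr e^{-\bm F_t/\Lambda}\mid\mathcal F_{t-1}\big]
\le\Big(1-\frac{5\sigma q_t}{8\Lambda}\Big)\tr e^{-\bm F_{t-1}/\Lambda}
\le e^{-5\sigma q_t/(8\Lambda)}\tr e^{-\bm F_{t-1}/\Lambda}.
\]
Thus $r^{-1}e^{5\sigma b(t)/(8\Lambda)}\tr e^{-\bm F_t/\Lambda}$ is a nonnegative supermartingale started at $1$. With probability at least $1-\delta/2$ it never exceeds $2/\delta$. The claim follows from $\tr e^{-\bm F_t/\Lambda}\ge e^{-\lambda_{\min}(\bm F_t)/\Lambda}$.
\end{proof}

\section{The Regret Analysis}\label{app:regret}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume $\mathcal E$. Every round has $\Delta_t\le2R_{\mu,\star}$, so the first $t_1$ rounds cost at most $2R_{\mu,\star}t_1$. Put $\ell_t=\sqrt6\,\|\bar{\bm x}_t\|_{\bm V_t^{-1}}$, which is at most $1/G_T$ by Eq.~\eqref{eq:V}. We claim that for $t>t_1$,
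\begin{equation}\label{eq:round}
\Delta_t\le2e\bar\gamma_T\,\ell_t\sqrt{\dot\mu_{\mathrm c}(u_t)\dot\mu_{\mathrm c}(u_t^\star)}+2R_{\mu,\star}G_T^2\ell_t^2.
\end{equation}
If $\bar{\bm x}_t\ne\bm x_t$, then $G_T\ell_t=1$ and the second term suffices. If $\bar{\bm x}_t=\bm x_t$, then the arm selection rule and Lemmas~\ref{lem:confidence} and~\ref{lem:compare} give
\[
u_t^\star-u_t\le\bm x_t^\top(\hth-\ts)+\gamma_t\|\bm x_t\|_{\bm H_t^{-1}}\le2\gamma_t\|\bm x_t\|_{\bm H_t^{-1}}\le2\bar\gamma_T\ell_t.
\]
In particular $R_s(u_t^\star-u_t)\le2$. For $u\in[u_t,u_t^\star]$, apply Eq.~\eqref{eq:sc} from each endpoint and multiply, to get $\dot\mu_{\mathrm c}(u)^2\le e^2\dot\mu_{\mathrm c}(u_t)\dot\mu_{\mathrm c}(u_t^\star)$. Integrating $\dot\mu_{\mathrm c}$ over this interval bounds $\Delta_t$ by the first term of Eq.~\eqref{eq:round}.

Next, consider weights $0\le w_t\le\min\{h,\nu_{\mathrm c}(u_t)\}$. Lemma~\ref{lem:potential} applies with $\bm g_t=\sqrt{w_t}\,\bar{\bm x}_t$ and $\bm A_t=\bm V_t$. We have $w_t\ell_t^2\le R_{\dot\mu}/(a_{\mathrm c}G_T^2)\le1$, and $x\le7\log(1+x/6)$ on $[0,1]$. Therefore
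\begin{equation}\label{eq:widths}
\sum_{t=1}^Tw_t\ell_t^2\le7\sum_{t=1}^T\log\big(1+w_t\|\bar{\bm x}_t\|_{\bm V_t^{-1}}^2\big)\le7D_T^0(h).
\end{equation}

Summing Eq.~\eqref{eq:round} and applying Cauchy--Schwarz gives
\[
R(T)\le2R_{\mu,\star}t_1+2e\bar\gamma_T\sqrt{\frac{a_{\mathrm c}T}{\kappa_\star}\sum_{t=1}^T\nu_{\mathrm c}(u_t)\ell_t^2}
+2R_{\mu,\star}G_T^2\sum_{t=1}^T\ell_t^2.
\]
Bound the first sum by Eq.~\eqref{eq:widths} with $w_t=\nu_{\mathrm c}(u_t)$ and $h=\bar v/a_{\mathrm c}$, and the second with $w_t=h=1/(a_{\mathrm c}\kappa)$. Since $2e\sqrt7<15$, this proves Eq.~\eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Fix $t>t_1$, so that $b(t)\ge n_1$. For $n\le N_t$, let $\bm Z_n=\bm z_n\bm z_n^\top$ if observation $n$ is a query, and $\bm Z_n=\bar{\bm x}_s\bar{\bm x}_s^\top$ if it is the arm of round $s$. In both cases $\bm Z_n\preceq\bm z_n\bm z_n^\top$ and
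\begin{equation}\label{eq:small}
R_s^2\beta_t^2\bm Z_n\preceq\tfrac12\bm V_t.
\end{equation}
For a query, this follows from $\bm Z_n\preceq4\bm P_U$ and $16R_s^2\beta_t^2\le\sigma b(t)$. For an arm, it follows from $\bm Z_n\preceq\|\bar{\bm x}_s\|_{\bm V_s^{-1}}^2\bm V_s\preceq\bm V_t/(6G_T^2)$ and $R_s\beta_t\le R_s\gamma_t\le G_T$.

Since $\sigma b(t)\ge8\Lambda\log(2r/\delta)$, Lemma~\ref{lem:information} gives $\bm F_t\succeq\frac12\sigma b(t)\bm P_U$. We use this first, then Lemma~\ref{lem:scalar}(b), and then Eq.~\eqref{eq:small} together with $\sum_nB_{t,n}\le\beta_t^2$:
\begin{align*}
\tfrac56\bm V_t
&\preceq2\lambda\bm I+\sum_{n\le N_t}\tfrac56\nu_{j_n}(\bm z_n^\top\ts)\bm Z_n\\
&\preceq2\lambda\bm I+2\sum_{n\le N_t}\nu_{j_n}(\bm z_n^\top\hth)\bm Z_n+\sum_{n\le N_t}B_{t,n}R_s^2\bm Z_n\\
&\preceq2\bm H_t+\tfrac12\bm V_t.
\end{align*}
Subtracting $\frac12\bm V_t$ leaves $\bm V_t\preceq6\bm H_t$.
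\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:potential}]
Choose an orthonormal basis whose first $r$ vectors span $U$. For $c\ge0$ and $0\le t\le T$, let
\[
\bm M_t(c)=2\lambda\bm I+c\bm P_U+\sum_{s\le t}\bm g_s\bm g_s^\top,\qquad
\zeta_t(c)=2\lambda+c+\frac{th}r,\qquad
f_t(c)=\log\frac{\det\bm M_t(c)}{\zeta_t(c)^r}.
\]
The first $r$ diagonal entries of $\bm M=\bm M_t(c)$ have mean at most $\zeta_t(c)$. Using Cauchy--Schwarz twice,
\[
f_t'(c)=\sum_{i\le r}(\bm M^{-1})_{ii}-\frac r{\zeta_t(c)}\ge\sum_{i\le r}\frac1{\bm M_{ii}}-\frac r{\zeta_t(c)}\ge0.
\]
Put $c_t=\sigma b(t)/2$. Then $\bm A_t\succeq\bm M_{t-1}(c_t)$ and $f_{t-1}(c_t)\ge f_{t-1}(c_{t-1})$, so
\[
\log\big(1+\|\bm g_t\|_{\bm A_t^{-1}}^2\big)\le\log\frac{\det\bm M_t(c_t)}{\det\bm M_{t-1}(c_t)}
\le f_t(c_t)-f_{t-1}(c_{t-1})+r\log\frac{\zeta_t(c_t)}{\zeta_{t-1}(c_t)}.
\]
Sum over $t$. The last terms add up to exactly the second part of $D_T^0(h)$. The others telescope to $f_T(c_T)-f_0(0)$, where $f_0(0)=(d-r)\log(2\lambda)$. Hadamard's inequality, followed by AM--GM on the first $r$ and on the last $d-r$ diagonal entries, gives
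\[
f_T(c_T)\le(d-r)\log\Big(2\lambda+\frac{Th}{d-r}\Big),
\]
with the right side read as zero if $r=d$. So $f_T(c_T)-f_0(0)$ is at most the first part of $D_T^0(h)$.
\end{proof}

\end{document}
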